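# EXACT PARALLEL CAUSAL DENOISING: A PROOF FROM TWO RESIDUALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An optimal causal denoiser reproduces a Gaussian target at the final time if and only if it follows the training distribution at every time. Both properties are equivalent to an explicit condition on conditional covariances. We give a short, self-contained proof of this theorem of Anonymous (2026). The proof compares two regression residuals of each position, one given the earlier positions and one given all other positions. The second has no larger variance, and the equality case is the exactness condition. This removes the Cholesky factorization, the derivatives of conditional variances, and the induction used in the original proof. The same argument covers arbitrary marginal variances and any fixed attention mask that lets each position read itself.

## 1 INTRODUCTION

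A sequence model can save time by denoising several positions at once. If the denoiser is causal, each position must move without seeing the later ones, although they may already carry information about it. The sampler can then leave the distribution on which it was trained. Can it return by the final time? If not, what prevents it?

Anonymous (2026), called the source paper below, settles these questions for Gaussian targets in its main theorem (Theorem 3.1). Its proof shows that the ratio of generated to training covariance determinants never decreases. To obtain this sign, it tracks a Cholesky factor and differentiates each conditional variance with respect to each earlier signal level. The resulting terms condition on different positions from those in the theorem, so an induction is needed to finish. We know of no other proof.

We keep the source paper's idea of comparing determinants and change how they are computed. The training covariance is itself generated by a denoiser, namely the one that reads every position. One regression formula describes both denoisers. Their rates of volume growth differ by a weighted sum of gaps between reciprocal residual variances. The sign and the equality case then follow from Pythagoras' theorem.

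This paper makes two contributions.

**A short proof of the exactness theorem.** Section 3 proves the full three-way equivalence, for all targets and schedules allowed in the source paper. It uses only Gaussian regression, basic facts about linear differential equations, and the derivative of a determinant.

**The same conclusion for other masks.** The proof does not rely on the order of the positions. Section 4 records the resulting criterion for general masks and expresses the excess output entropy through the training loss.

The source paper's results on batch costs and batch selection are separate, and we do not revisit them.

## 2 Background and Motivation

**An unrestricted denoiser follows the training path.** Flow matching regresses the velocity of a noisy sample on its entire state. The resulting field transports the training marginals (Lipman et al., 2023), including when positions have different schedules (Cai et al., 2026). We need only the covariance form of this fact, which we derive in one line.

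**Conditional independence makes hidden context unnecessary.** If a region is independent of the hidden positions given the visible ones, its score can be computed without the hidden positions (Hu et al., 2025). This explains why a conditional independence condition should suffice for exact generation.

**Necessity requires a quantity with a sign.** A field can differ from the unrestricted one and still produce the right output. The source paper excludes this for the optimal causal field by showing that its errors always add volume. Our task is to find a direct reason for that sign.

## 3 Why final exactness forces exactness throughout

We use the source paper's setting, except that the target need not have unit variances.

**Target, schedule and sampler.** Let $X\sim P=\mathcal N(\mu,\Sigma)$ on $\mathbb R^H$, with $\Sigma$ positive definite, and let $G\sim\mathcal N(0,I)$ be independent of $X$. The training path is

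$$Y_i(t)=\alpha_i(t)X_i+b_i(t)G_i,\qquad \alpha_i=\sin(\pi q_i/2),\quad b_i=\cos(\pi q_i/2).\tag{1}$$

The schedules $q_i:[0,1]\to[0,1]$ satisfy $q_i(0)=0$ and $q_i(1)=1$. They are continuous, nondecreasing and piecewise $C^1$ with finite one-sided derivatives, and they may be constant on intervals. Taking the affine version of each Gaussian conditional expectation, define the causal sampler by

$$\dot{\widehat Y}_i=v_i(t,\widehat Y_{1:i}),\qquad v_i(t,y_{1:i})=\mathbb E[\dot Y_i(t)\mid Y_{1:i}(t)=y_{1:i}],\qquad \widehat Y(0)\sim\mathcal N(0,I).\tag{2}$$

Solutions are absolutely continuous, and differential equations hold almost everywhere. Write $R=\operatorname{Cov}(Y)$ and $S=\operatorname{Cov}(\widehat Y)$.

**Theorem 3.1 (Exactness criterion; Anonymous, 2026).** The following statements are equivalent:

(i) $\widehat Y(1)$ has law $P$.

(ii) $\widehat Y(t)$ and $Y(t)$ have the same law for all $t\in[0,1]$.

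(iii) For all $i<j$ and almost every $t$,

$$\dot\alpha_i\,\alpha_j\operatorname{Cov}(X_i,X_j\mid Y_{<i})=0.\tag{3}$$

Thus a position may gain signal only while, given its prefix, it is independent of every later position that has started. The complete proof occupies the next two subsections.

### 3.1 One regression formula for every context

**Regularity and centering.** Since $\alpha_i^2+b_i^2=1$ and $\alpha_i\dot\alpha_i+b_i\dot b_i=0$,

$$R_{ij}-\delta_{ij}=\alpha_i\alpha_j(\Sigma_{ij}-\delta_{ij}),\qquad \operatorname{Cov}(\dot Y_i,Y_j)=\dot\alpha_i\alpha_j(\Sigma_{ij}-\delta_{ij}).\tag{4}$$

By (1), $R\succeq\min\{1,\sigma\}I$, where $\sigma>0$ is the least eigenvalue of $\Sigma$. The regression of $\dot Y_i$ on any set of coordinates of $Y$ therefore has coefficients $O(\dot\alpha_i)$, which are integrable in time.

In particular, the field in (2) is $\dot m+L(y-m)$, where $m=\mathbb EY$, $m(0)=0$, and the matrix $L(t)$ is integrable. Hence $\widehat Y(t)$ is a nondegenerate Gaussian with mean $m(t)$. Subtracting $m$ from both processes, we may assume $\mu=0$.

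**Signal rates.** Consider a time in $(0,1)$ at which all schedules are differentiable. Put $\lambda_i=\dot\alpha_i/\alpha_i$ if $\alpha_i>0$, and $\lambda_i=0$ otherwise. A zero of $\alpha_i$ is a minimum, so $\dot\alpha_i=0$ there. In both cases,

$$\dot\alpha_i=\lambda_i\alpha_i,\qquad \lambda_i\ge0.$$

**Lemma 3.2 (Velocity from a residual).** Let $J$ be a set of positions with $i\notin J$. Put $e=Y_i-\mathbb E[Y_i\mid Y_J]$ and $d=\operatorname{Var}(e)$, which is positive because $R\succ0$. Then

$$\mathbb E[\dot Y_i\mid Y_i,Y_J]=\lambda_i\,(Y_i-e/d).\tag{5}$$

*Proof.* Let $j\in J\cup\{i\}$. By (4), $\operatorname{Cov}(\dot Y_i,Y_j)=\lambda_i(R_{ij}-\delta_{ij})$. Since $\operatorname{Cov}(e,Y_j)=d\,\delta_{ij}$, the right side of (5) has the same covariance with $Y_j$. It is linear in $(Y_i,Y_J)$, so it is the Gaussian conditional expectation. □

### 3.2 Two residuals determine the volume

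*Proof of Theorem 3.1.* Define

$$e_i=Y_i-\mathbb E[Y_i\mid Y_{<i}],\qquad e_i^*=Y_i-\mathbb E[Y_i\mid Y_{\ne i}],$$

with variances $d_i$ and $d_i^*$. The difference $e_i-e_i^*$ is linear in $Y_{\ne i}$ and hence orthogonal to $e_i^*$. By Pythagoras' theorem,

$$d_i\ge d_i^*,\quad\text{with equality if and only if } e_i=e_i^*.\tag{6}$$

Define $L^*$ by $\mathbb E[\dot Y\mid Y]=L^*Y$. Applying Lemma 3.2 to each residual gives

$$(LY)_i=\lambda_i(Y_i-e_i/d_i),\qquad (L^*Y)_i=\lambda_i(Y_i-e_i^*/d_i^*).\tag{7}$$

Both residuals contain $Y_i$ with coefficient one, so $L_{ii}-L^*_{ii}=\lambda_i(1/d_i^*-1/d_i)$.

Since $\dot{\widehat Y}=L\widehat Y$ and $\mathbb E[\dot YY^{\mathsf T}]=L^*R$,

$$\dot S=LS+SL^{\mathsf T},\qquad \dot R=L^*R+R(L^*)^{\mathsf T},\qquad S(0)=R(0)=I.\tag{8}$$

Thus $\frac{d}{dt}\log\det S=\operatorname{tr}(S^{-1}\dot S)=2\operatorname{tr}L$, and likewise $\frac{d}{dt}\log\det R=2\operatorname{tr}L^*$. Both traces are integrable, and subtraction gives

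$$\log\frac{\det S(t)}{\det R(t)}=2\sum_i\int_0^t\lambda_i\left(\frac1{d_i^*}-\frac1{d_i}\right)ds.\tag{9}$$

We show that (i), (ii) and (iii) are each equivalent to the following condition:

$$\text{for almost every } t,\quad e_i=e_i^*\ \text{ for every } i \text{ with }\lambda_i>0.\tag{$\star$}$$

If (i) holds, then $S(1)=\Sigma=R(1)$, so (9) vanishes at $t=1$. By (6), all its integrands are nonnegative, and their vanishing gives $(\star)$. If $(\star)$ holds, then $L=L^*$ almost everywhere by (7). Uniqueness in (8) gives $S=R$, which is (ii). Taking $t=1$ in (ii) gives (i).

Finally, $e_i=e_i^*$ exactly when $e_i$ is uncorrelated with every $Y_j$, $j\ne i$. For $j<i$ this holds by definition. For $j>i$, the noises $G_i,G_j$ are independent of each other and of $(X,Y_{<i})$, so

$$\lambda_i\operatorname{Cov}(e_i,Y_j)=\lambda_i\operatorname{Cov}(Y_i,Y_j\mid Y_{<i})=\dot\alpha_i\alpha_j\operatorname{Cov}(X_i,X_j\mid Y_{<i}).$$

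Hence $(\star)$ is equivalent to (iii). □

### 3.3 What the comparison removes

Table 1 sets this argument beside the original one.

Table 1: **The two proofs, step by step.**

| Step | Source paper, Appendix A | This paper |
|---|---|---|
| Regression | Three identities, for the covariance mismatch, the diagonal drift and a signal derivative | One identity, (5), used twice |
| Volume ratio | A time-dependent Cholesky factor, its regularity, and a relative triangular factor | The difference of two traces |
| Sign | The chain rule over all earlier signal levels | Conditioning reduces variance |
| Necessity of (3) | A second family of conditional covariances, converted by induction | The equality case of the same inequality |
| Sufficiency of (3) | The entrywise mismatch formula, then the covariance equation | The two fields coincide in (8) |

**Why no induction is needed.** Excess volume comes from dependent pairs of positions. The source paper assigns each pair's contribution to the later position, which produces conditioning sets with one earlier position deleted. Equation (9) assigns it to the earlier position, whose signal is growing. All later positions are then handled by one projection, and the conditioning set is already the one in (3).

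Appendix B recovers the source paper's position-wise volume formulas from (9). They are not needed for the theorem.

**A check on two positions.** Take unit variances, correlation $\rho$, and a shared signal $\alpha_1=\alpha_2=u$. Then $d_1=1$, $d_1^*=1-\rho^2u^4$ and $d_2=d_2^*$. Equation (9) gives

$$\log\frac{\det S(1)}{\det\Sigma}=2\int_0^1\frac{\rho^2u^3}{1-\rho^2u^4}\,du=-\tfrac12\log(1-\rho^2).$$

Integrating the explicit two-position field in equation (78) of the source paper gives the same value.

## 4 From causal masks to general masks

The proof never used the triangular form of $L$. Fix any sets $J_i\subseteq\{1,\dots,H\}\setminus\{i\}$, and let the sampler use the predictor $\mathbb E[\dot Y_i\mid Y_i,Y_{J_i}]$. Examples include sliding windows and block-causal attention. Let $\Delta_i(t)$ be the mean squared error of this predictor minus that of $\mathbb E[\dot Y_i\mid Y]$.

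**Proposition 4.1 (Exactness and entropy under a mask).** For this sampler, statements (i) and (ii) are each equivalent to

$$\dot\alpha_i\alpha_j\operatorname{Cov}(X_i,X_j\mid Y_{J_i})=0\quad\text{almost everywhere, for all } i \text{ and } j\notin J_i\cup\{i\}.\tag{10}$$

Whether or not (10) holds, the differential entropies satisfy

$$\operatorname{Ent}(\widehat Y(1))-\operatorname{Ent}(X)=\sum_i\int_{\{t:\,\lambda_i(t)>0\}}\frac{\Delta_i(t)}{\lambda_i(t)}\,dt\ \ge0.\tag{11}$$

*Proof idea.* Take $e_i$ to be the residual given $Y_{J_i}$ and repeat Section 3.2. By (7), the extra loss is $\lambda_i$ times the $i$th integrand in (9). Appendix A gives the details. □

## 5 Conclusion

Hiding context cannot decrease a position's residual variance. For Gaussian data, any increase makes the optimal denoiser expand volume faster while that position gains signal. The final law is therefore correct only if the restricted and unrestricted fields agree at almost every time. This observation proves the causal exactness theorem and its extension to other masks.

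## AI USE STATEMENT

An AI model developed the proofs and wrote this paper.

## REFERENCES

Anonymous. Parallel causal denoising: From exactness to batch selection. Manuscript under double-blind review for ICLR 2027, 2026.

Yiyi Cai, Yuhan Wu, Kunhang Li, You Zhou, Bo Zheng, and Haiyang Liu. FloodDiffusion: Tailored diffusion forcing for streaming motion generation. In *Proceedings of the IEEE/CVF Conference on Computer Vision and Pattern Recognition*, 2026. arXiv:2512.03520.

Eric A. Carlen. Superadditivity of Fisher's information and logarithmic Sobolev inequalities. *Journal of Functional Analysis*, 101(1):194–211, 1991.

Ricky T. Q. Chen, Yulia Rubanova, Jesse Bettencourt, and David Duvenaud. Neural ordinary differential equations. In *Advances in Neural Information Processing Systems*, 2018.

Bradley Efron. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106(496):1602–1614, 2011.

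Georg A. Gottwald, Shuigen Liu, Youssef Marzouk, Sebastian Reich, and Xin T. Tong. Localized diffusion models. *arXiv preprint arXiv:2505.04417*, 2025.

Fangjun Hu, Guangkuo Liu, Yifan F. Zhang, and Xun Gao. Local diffusion models and phases of data distributions. *arXiv preprint arXiv:2508.06614*, 2025.

Yaron Lipman, Ricky T. Q. Chen, Heli Ben-Hamu, Maximilian Nickel, and Matt Le. Flow matching for generative modeling. In *International Conference on Learning Representations*, 2023.

Guangkuo Liu, Mert Okyay, Yifan F. Zhang, Fangjun Hu, Rahul Nandkishore, and Xun Gao. Breakdown of local denoising as semantic speciation. *arXiv preprint arXiv:2609.38176*, 2026.

Russ Webb, Amitis Shidani, Alice Bizeul, and Dan Busbridge. Limits of confidence in diffusion. *arXiv preprint arXiv:2609.20581*, 2026.

## A Proof of the criterion for general masks

Section 3.1 already allows any conditioning set. In Section 3.2, set $e_i=Y_i-\mathbb E[Y_i\mid Y_{J_i}]$. The difference $e_i-e_i^*$ is still linear in $Y_{\ne i}$. Equations (6)–(9), and the equivalence of (i), (ii) and $(\star)$, therefore hold unchanged.

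The residual $e_i$ is uncorrelated with $Y_j$ for $j\in J_i$. For $j\notin J_i\cup\{i\}$, the noises $G_i,G_j$ are independent of each other and of $(X,Y_{J_i})$. Thus $\lambda_i\operatorname{Cov}(e_i,Y_j)$ is the left side of (10), and $(\star)$ is equivalent to (10).

For (11), orthogonality of conditional expectations shows that $\Delta_i$ is the mean squared difference of the two predictors. Since $\operatorname{Cov}(e_i,e_i^*)=d_i^*$, equation (7) gives

$$\Delta_i=\lambda_i^2\operatorname{Var}\left(\frac{e_i^*}{d_i^*}-\frac{e_i}{d_i}\right)=\lambda_i^2\left(\frac1{d_i^*}-\frac1{d_i}\right).$$

The entropy difference of the two Gaussians is $\frac12\log(\det S(1)/\det\Sigma)$. Substitution in (9) proves (11). □

## B Recovering the position-wise volume formulas

The source paper's Theorem A.2 supplements the equivalence with a formula for each position and a strictness statement. We derive both from Section 3.

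Let $F$ solve $\dot F=LF$, $F(0)=I$, for the causal mask. Let $T$ be the Cholesky factor of $R$, and put $U_{ii}=F_{ii}/T_{ii}$. Both factors are lower triangular with positive diagonal, so

$$\frac{\det S_{1:i,1:i}}{\det R_{1:i,1:i}}=\prod_{r\le i}U_{rr}^2.$$

The first $i$ coordinates of the sampler form the causal sampler for $X_{1:i}$. Apply (9) to the prefixes of lengths $i$ and $i-1$, and subtract. The last position of a prefix contributes zero, since its two residuals agree. With $A_{ir}=\{1,\dots,i-1\}\setminus\{r\}$, we obtain

$$\log U_{ii}(t)=\int_0^t\Gamma_i\,ds,\qquad \Gamma_i=\sum_{r<i}\lambda_r\left(\frac1{\operatorname{Var}(Y_r\mid Y_{A_{ir}},Y_i)}-\frac1{\operatorname{Var}(Y_r\mid Y_{A_{ir}})}\right).$$

Write the covariance of $(Y_r,Y_i)$ given $Y_{A_{ir}}$ as $\left(\begin{smallmatrix}w&c\\ c&z\end{smallmatrix}\right)$. Then $d_i=z-c^2/w$, and the bracket equals $z/(wd_i)-1/w=c^2/(w^2d_i)$. Since $c=\alpha_r\alpha_i\operatorname{Cov}(X_i,X_r\mid Y_{A_{ir}})$,

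$$\Gamma_i=\frac{\alpha_i^2}{d_i}\sum_{r<i}\alpha_r\dot\alpha_r\,\frac{\operatorname{Cov}(X_i,X_r\mid Y_{A_{ir}})^2}{\operatorname{Var}(Y_r\mid Y_{A_{ir}})^2}.$$

For the other form of this rate, put $h_i=\operatorname{Var}(X_i\mid Y_{<i})$, so that $T_{ii}^2=d_i=1+\alpha_i^2(h_i-1)$. Equation (7) gives $L_{ii}=\lambda_i(d_i-1)/d_i$, and therefore

$$\Gamma_i=L_{ii}-\frac{\dot d_i}{2d_i}=-\frac{\alpha_i^2\dot h_i}{2d_i}.$$

These are equations (28) and (29) of the source paper.

Finally, $\det S(1)=\det\Sigma$ forces $(\star)$ and hence $L=L^*$ almost everywhere. If $\dot R-LR-RL^{\mathsf T}$ is nonzero on a set of positive measure, (8) and (9) therefore give $\det S(1)>\det\Sigma$. □

## C Additional related work

**Scores and Fisher information.** In Lemma 3.2, $-e/d$ is the $i$th score of the marginal law of $(Y_i,Y_J)$. The lemma is thus a Gaussian case of the standard relation between velocity and score, which rests on Tweedie's formula (Efron, 2011). Cai et al. (2026) state that relation for position-wise schedules. Inequality (6) is a Gaussian case of the decrease of Fisher information under marginalization (Carlen, 1991). The trace computation is Liouville's formula, familiar from continuous normalizing flows (Chen et al., 2018).

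**Denoisers with restricted context.** Gottwald et al. (2025) identify the optimal local score as a conditional expectation of the full score, give a Pythagorean decomposition of the score error, and bound the error caused by localization. Hu et al. (2025) bound local recovery error through conditional mutual information. Liu et al. (2026) use that information to bound the gap between local and full scores. These results are upper bounds on error. Identity (11) shows that, for Gaussian targets and the deterministic sampler, such a gap must remain visible in the output.

**Errors that cannot cancel.** For masked discrete diffusion with a fixed schedule that writes each position once, Webb et al. (2026) show that nonnegative per-step divergences add. In the continuous setting each position is updated repeatedly. Using volume to exclude cancellation in that setting is the idea of Anonymous (2026); our contribution is its derivation from two residuals.
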